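# Complexity of the stability radius of extreme solutions in multicriteria assignment, matroid intersection and path problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact computation of the stability radius of the set of individual criterion minimizers (extreme solutions) of a Boolean linear problem with $n$ variables and $m$ criteria. Suppose that each criterion has a unique minimizer and that perturbations are measured in the Chebyshev norm. For assignments, Boolean flows and common bases of two matroids, we compute the radius in time $(nm)^{O(\log 2m)}$ times a polynomial in the input length. Unless FPT = W[1], no polynomial algorithm exists even for assignments. For paths in acyclic networks the radius is computable in polynomial time, whereas for the integer programming formulation of minimum cut it is NP-hard to compute with two criteria. For fixed $m$, we also give a polynomial algorithm for common bases in Hölder's norms. The algorithms allow ties if $m$ is replaced in the bounds by the number of extreme solutions.

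**Keywords:** post-optimal analysis; extreme solutions; stability radius; matroid intersection; interval costs; quasi-polynomial algorithm

## 1. Introduction

The coefficients of a discrete model are rarely known exactly, so after solving it one wants to know how much error the answer tolerates. The quantitative direction of post-optimal analysis expresses this tolerance by the stability radius. Formulae and bounds for it are known for many scalar and multicriteria problems (see, e.g., Sotskov, Leontev and Gordeev, 1995; Emelichev and Podkopaev, 2010). Its size under random costs has also been studied (Friedlander, 2026).

Such formulae usually range over all feasible solutions, and much less is known about algorithms. For one optimal solution of a polynomially solvable scalar Boolean problem, the Chebyshev radius can be found in polynomial time (Chakravarti and Wagelmans, 1998). For several criteria, there are methods based on mixed integer programming (Roland, De Smet and Figueira, 2012), and intractability results for problems that are already hard to solve, such as maximum cut (Kuzmin, 2015).

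Emelichev and Nikulin (2018) considered the set of extreme solutions, from which the payoff table and the ideal point are built. Other types of stability of this set were treated in Bukhtoyarov and Emelichev (2019) and Emelichev and Nikulin (2019). The 2018 paper bounds the radius in Hölder's norms, gives a formula in the Boolean Chebyshev case, and leaves open whether polynomial procedures exist for several criteria. The new difficulty is that one extreme solution may replace another without any loss of stability. The admissible costs thus form a union of cones, which need not be convex.

The question is linked to optimization with interval costs, where a solution is called possibly optimal if it is optimal for some admissible costs (Kasperski, 2008). Such solutions can be listed by pivoting (Steuer, 1981). However, pivoting visits simplex bases, and one assignment may have exponentially many of them. Branching on arbitrary variables does not help either, since it is NP-complete to decide whether a given arc belongs to a possibly optimal path (Chanas and Zieliński, 2002).

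In this paper, we answer the question of Emelichev and Nikulin for several classical polynomially solvable problems. For the Chebyshev norm and criteria with unique minimizers, the results are as follows.

| Feasible solutions | Computation of the radius |
|---|---|
| Paths in acyclic networks; bases of one matroid | Polynomial, with $m$ part of the input (Theorem 3) |
| Assignments; Boolean flows; common bases of two matroids | Quasi-polynomial (Theorem 1); not polynomial unless FPT = W[1] (Theorem 4) |
| Cuts, in the integer programming formulation | NP-hard for $m=2$ (Theorem 5) |

The main result is the middle row. Its algorithm rests on an alternative: either a new solution is exposed by a linear program built from logarithmically many fragments of known solutions, or these fragments combine into more solutions than are known. The count is inspired by the bound on the number of maximal independent sets in graphs without large induced matchings (Balas and Yu, 1989). The same arguments show that possibly optimal assignments can be listed in output-quasi-polynomial time, but not in output-polynomial time unless FPT = W[1].

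In addition, we treat Hölder's norms for a fixed number of extreme solutions (Theorem 2). We also show that unrestricted ties make the problem NP-hard even for paths with one criterion (Theorem 5).

## 2. Problem statement and basic definitions

Let $X\subseteq\{0,1\}^n$, $|X|>1$, and let $C\in\mathbf Q^{m\times n}$ have rows $C_i$, $i\in N_m=\{1,\dots,m\}$. Solutions are identified with subsets of $N_n$. A solution is *optimal for* a row $b$ if it minimizes $bx$ on $X$. The set of *extreme solutions* is

$$E=E^m(C)=\{x\in X:\ x\text{ is optimal for some }C_i\}.$$

For all matrices outside finitely many hyperplanes, each criterion has a unique minimizer, and then $|E|\le m$.

For $p,q\in[1,\infty]$, put $\|C'\|_{pq}=\|(\|C'_1\|_p,\dots,\|C'_m\|_p)\|_q$. The *stability radius* $\rho^m(p,q)$ is the infimum of $\|C'\|_{pq}$ over real matrices $C'$ with $E^m(C+C')\not\subseteq E$. Minima over empty sets are infinite. A new extreme solution is produced by a single row, so

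$$\rho^m(p,q)=\min_{i\in N_m}\min\{\|\xi\|_p:\ \text{some }x\in X\setminus E\text{ is optimal for }C_i+\xi\}. \tag{1}$$

Let $\sigma(y)$ be the row with entries $1-2y_j$, so that $\sigma(y)(x-y)=\|x-y\|_1$. Among perturbations with $\|\xi\|_\infty\le\varepsilon$, the row $\varepsilon\sigma(x)$ favours $x$ most against all other solutions at once. Moreover, if $x\notin E$ is at least as good as every member of $E$, then some solution outside $E$ is optimal. Hence

$$\rho^m(\infty,q)=\min_{i\in N_m}r(C_i,E),\qquad r(c,L)=\min_{x\in X\setminus L}\ \max_{y\in L}\frac{c(x-y)}{\|x-y\|_1}. \tag{2}$$

This is a form of Corollary 2 of Emelichev and Nikulin (2018).

We denote the input length by $I$. Matroids are given by polynomial independence tests. For every set $X$ below, linear optimization is polynomial. The optimal solutions for a given row can therefore be listed in polynomial time per solution by fixing variables successively (Lawler, 1972). In particular, we may assume that $E$ is known.

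For a box $B=\{b:\underline b\le b\le\overline b\}$, let $P(B)$ be the set of *possibly optimal* solutions, i.e. those optimal for some $b\in B$. Define $b^x\in B$ by $b^x_j=\underline b_j$ if $x_j=1$, and $b^x_j=\overline b_j$ otherwise. Then $b^x(x'-x)\ge b(x'-x)$ for all $b\in B$ and $x'\in X$. This gives the well-known test

$$x\in P(B)\iff x\text{ is optimal for }b^x. \tag{3}$$

Suppose that $\underline b,\overline b$ are integer, and widen each interval at both ends by $\delta\in(0,1/n)$. For $x'\ne x$, the integer $b^x(x'-x)$ increases by a number in $(0,1)$. Thus $P(B)$ does not change, and each $x\in P(B)$ becomes the only optimal solution for $b^x$. We call a box with the latter property *regular*.

The *list problem* is the following: given a rational box $B$ and a nonempty list $L\subseteq X$, find a member of $P(B)\setminus L$ or report that there is none. By scaling and widening, we may assume that $B$ is regular. By (3), we may also discard the members of $L$ outside $P(B)$. If none remains, any solution optimal for a point of $B$ is an answer. So it suffices to consider the case

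$$B\text{ is regular},\qquad \emptyset\ne L\subseteq P(B). \tag{4}$$

**Lemma 1** *(a) The computation of $\rho^m(\infty,q)$ reduces to polynomially many list problems with $L=E$.*

*(b) Let $c$ be an integer row, and let $L\subseteq X$ contain a solution optimal for $c$. The computation of $r(c,L)$ reduces in polynomial time to that of $\rho^m(\infty,q)$ for $m=|L|$ criteria with unique minimizers.*

**Proof** (a) Scale $C$ to be integer. If $E\neq X$, then $r(C_i,E)$ is a fraction in $[0,\|C_i\|_\infty]$ with denominator at most $n$. It is at most $\varepsilon$ exactly when the box of radius $\varepsilon$ around $C_i$ has a possibly optimal solution outside $E$. For each denominator, use binary search on the numerator.

(b) Let $y^0\in L$ be optimal for $c$. Take the row $C_1=c+\sigma(y^0)/(3n^2)$ and the rows $M\sigma(y)$, $y\in L\setminus\{y^0\}$, where $M=\|c\|_\infty+1$. Their minimizers are unique and form $L$. We have $r(M\sigma(y),L)\ge M$. If $L\ne X$, then (2) shows that the radius equals $r(C_1,L)$, which is within $1/(3n^2)$ of $r(c,L)$. This determines a fraction with denominator at most $n$. If $L=X$, both quantities are infinite. □

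Two solutions are *neighbours* if they span an edge of the convex hull of $X$.

**Lemma 2** *Let $y$ be optimal for $b^0$ but not for $b$. Let $b^1$ be the last point of the segment from $b^0$ to $b$ for which $y$ is optimal. Then some neighbour $x$ of $y$ is optimal for $b^1$ and satisfies $bx<by$.*

**Proof** A vertex is optimal if and only if no neighbour is better. The cost difference between a neighbour and $y$ is affine along the segment. One of these finitely many functions must vanish at $b^1$ and be negative beyond it. □

## 3. Algorithms for the stability radius

Let $X$ be the set of common bases of two matroids on $N_n$. This covers assignments (perfect matchings of a bipartite graph), spanning trees and arborescences.

It also covers Boolean flows with prescribed supplies. Indeed, replace $x$ by $(x,\mathbf 1-x)$ and $C_i$ by $(C_i,\mathbf 0)$. Each arc now has two elements, exactly one of which is chosen. Attach the first to the head of the arc and the second to its tail. Flow conservation then prescribes the number of chosen elements at each vertex, so we obtain two partition matroids. The replacement multiplies the radius by $2^{1/p-1}$.

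For $y\in X$, the *exchange digraph* $G_y$ has vertex set $N_n$. For $j\in y$ and $k\notin y$, it has the arc $(j,k)$ if $y-j+k$ is a base of the first matroid, and the arc $(k,j)$ if $y-j+k$ is a base of the second. A cost row $b$ corresponds to the vertex weights $w_j=\sigma_j(y)b_j$, so that

$$b(x-y)=w(x\triangle y).$$

Here $w(\cdot)$ is the total weight. For a walk, vertices are counted with multiplicity.

A *cover* of $S\subseteq N_n$ is a family of vertex-disjoint directed cycles of $G_y$ whose vertices are exactly $S$. Equivalently, it is a pair of perfect matchings on $S$, one for each kind of arc. We use three classical facts (Brezovec, Cornuéjols and Glover, 1986; Schrijver, 2003, Chapters 39 and 41):

- **(F1)** $y$ is optimal if and only if $G_y$ has no directed cycle of negative weight.
- **(F2)** For each $x\in X$, the set $x\triangle y$ has a cover.
- **(F3)** If $S$ has exactly one cover, then $y\triangle S\in X$.

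The next lemma belongs to the known theory of adjacency of common bases (see Iwata, 2002). We include a proof.

**Lemma 3** *If $x$ is a neighbour of $y$, then $D=x\triangle y$ has exactly one cover, and this cover is a single cycle.*

**Proof** Choose costs for which exactly $x$ and $y$ are optimal. Then $w(D)=0$ and there are no negative cycles. Every cycle of weight zero has vertex set $D$. Otherwise, a small change of $w$ preserving $w(D)=0$ would make that cycle negative while leaving $y$ optimal, contrary to (F1). Hence every cover of $D$ is a single cycle, and one exists by (F2).

Suppose there are two. As there are no negative cycles, there is a potential $\pi$ with $\pi(v')\le\pi(v)+w_{v'}$ on all arcs $(v,v')$. Equality holds along both cycles. Take an arc of the second cycle that is not in the first. Together with a part of the first cycle, it forms a zero cycle on a proper subset of $D$, a contradiction. □

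**Theorem 1** *For the common bases of two matroids, the list problem with $|L|=\nu$ can be solved deterministically in time $(n\nu)^{O(\log 2\nu)}I^{O(1)}$.*

**Proof** Assume (4), and put $s=\lfloor\log_2\nu\rfloor+1$, so that $2^s>\nu$.

*The algorithm.* The following is done for each $y\in L$. In terms of the weights of $G_y$, the box $B$ becomes a box $\underline w\le w\le\overline w$. Let $\mathcal D$ consist of those sets $y'\triangle y$, $y'\in L\setminus\{y\}$, which have exactly one cover, this cover being a single cycle. They are recognized by bipartite matching, and we identify them with their cycles. Put

$$K=\{w:\ \underline w\le w\le\overline w,\quad w(D)\ge0\ \text{ for all }D\in\mathcal D\}.$$

A *fragment* is a nonempty directed path $Q$ along a specified cycle $D\in\mathcal D$, called its *carrier*. A single vertex is allowed. There are at most $\nu n^2$ fragments.

For every sequence of $k\le 2s$ fragments $Q_1,\dots,Q_k$ with carriers $D_1,\dots,D_k$, including the empty sequence, solve the linear program

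$$\sum_{i=1}^k w(Q_i)\to\min,\qquad w\in K,\quad w(D_1)=\dots=w(D_k)=0. \tag{5}$$

If it is feasible, choose among its optimal solutions a vector $w'$ with the least sum of coordinates. Let $b'$ be the corresponding cost row. Find the last point $b^1$ of the segment from $b^y$ to $b'$ for which $y$ is optimal. By (F1), this is a linear program in the position on the segment and a vertex potential. List the optimal solutions for $b^1$, stopping after $\nu+1$ of them, and return one outside $L$ if there is one.

The running time is as stated, and any returned solution belongs to $P(B)\setminus L$. A solution is returned in each of the following situations:

- **(A)** Some closed walk has negative weight under $w'$.
- **(B)** Some $x\in X\setminus L$ satisfies $w'(x\triangle y)=0$.

Indeed, in situation (A), Lemma 2 gives a neighbour $x$ of $y$ that is optimal for $b^1$ and has $w'(x\triangle y)<0$. Since $w'\in K$, Lemma 3 implies $x\notin L$. If (B) holds and (A) does not, then $b^1=b'$ and $x$ is optimal for this row.

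It remains to show that (A) or (B) occurs whenever there is some $x^*\in P(B)\setminus L$.

*A minimal witness.* Fix a best member $y$ of $L$ for the row $b^{x^*}$. The weights of this row lie in $K$. Since $B$ is regular, $y$ is not optimal for this row, so $G_y$ has a negative cycle.

A *witness* consists of a vector $w\in K$ and a closed walk $W$ with $w(W)<0$, whose cyclic sequence of vertices is cut into consecutive pieces. Each piece is either a single vertex declared *loose*, or a fragment whose carrier has weight zero under $w$. We have just found a witness in which all pieces are loose.

Among all witnesses, choose one with the fewest loose pieces and, subject to this, the fewest fragments. No loose vertex lies on a cycle $D\in\mathcal D$ with $w(D)=0$, since it could then be declared a fragment.

*Case 1: the witness has fewer than $2s$ fragments.* Consider program (5) for these fragments. The vector $w$ is feasible, so the total weight of the fragments under $w'$ is at most their total weight under $w$. Let $\Lambda$ be the set of loose vertices. We claim that $w'_j=\underline w_j$ for all $j\in\Lambda$. This gives $w'(W)\le w(W)<0$, which is situation (A).

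Suppose that $w'_j>\underline w_j$ for some $j\in\Lambda$. The vertex $j$ lies on no carrier, so decreasing $w'_j$ affects neither the objective nor the equations of (5). By the choice of $w'$, some $D^*\in\mathcal D$ must contain $j$ and satisfy $w'(D^*)=0$.

Obtain $w''$ from $w'$ by lowering all coordinates in $\Lambda$ to their lower bounds. Along the whole segment from $w$ to $w''$:

- the weights stay in the box;
- the carriers have weight zero;
- the walk $W$ has negative weight;
- the cycles of $\mathcal D$ that avoid $\Lambda$ have nonnegative weight.

The cycles of $\mathcal D$ that meet $\Lambda$ are positive under $w$, whereas $w''(D^*)<0$. Take the first point of the segment at which one of them has weight zero. This point belongs to $K$, and at it a loose vertex can be declared a fragment. We get a witness with fewer loose pieces, a contradiction.

*Case 2: the witness has at least $2s$ fragments.* Taking every second fragment, select $Q_1,\dots,Q_s$, in this order along $W$, so that any two cyclically consecutive ones are separated by another fragment. Let $D_1,\dots,D_s$ be their carriers.

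For $v\in D_i$, let $\pi_i(v)$ be the weight of the walk that starts at the first vertex of $Q_1$, follows $W$ to the first vertex of $Q_i$, and then follows $D_i$ to $v$. Write $z^+$ for the successor of $z$ on the carrier in question. Since $w(D_j)=0$, the path along $D_j$ from $z^+$ to $z'$ has weight $\pi_j(z')-\pi_j(z)$.

We claim that for $v\in D_i$ and $z\in D_j$,

$$(v,z^+)\text{ is an arc of }G_y\ \Longrightarrow\ \pi_i(v)\ge\pi_j(z),\ \text{ with strict inequality if }i<j. \tag{6}$$

To see this, form a closed walk $W'$ as follows. If $i=j$, follow $D_i$ from $z^+$ to $v$ and return by the given arc. If $i\ne j$, follow $D_j$ from $z^+$ to the last vertex of $Q_j$, then $W$ to the first vertex of $Q_i$, then $D_i$ to $v$, and return by the given arc.

For $i=j$, the walk $W'$ is a single fragment. For $i\ne j$, it replaces $Q_i,Q_j$ by other fragments of the same carriers and omits the part of $W$ between $Q_i$ and $Q_j$, which contains a fragment. In both cases, $W'$ has no more loose pieces than $W$ and fewer fragments. Hence $w(W')\ge0$. On the other hand,

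$$w(W')=\begin{cases}\pi_i(v)-\pi_j(z)&\text{if }i\ge j,\\ \pi_i(v)-\pi_j(z)+w(W)&\text{if }i<j.\end{cases}$$

As $w(W)<0$, this proves (6).

It follows that the carriers are pairwise disjoint. Indeed, let $D_i$ and $D_j$, $i<j$, share a vertex, with predecessors $v\in D_i$ and $z\in D_j$. Applying (6) twice gives $\pi_i(v)>\pi_j(z)\ge\pi_i(v)$, which is impossible.

Now take any $J\subseteq N_s$ and any cover of $S_J=\bigcup_{i\in J}D_i$. Write its arcs as $(v,z^+)$. Every vertex of $S_J$ occurs once as $v$ and once as $z$, so the differences $\pi_i(v)-\pi_j(z)$ sum to zero. By (6), no arc of the cover goes from $D_i$ to $D_j$ with $i<j$. Each cycle of the cover therefore stays within one carrier. Each carrier has only one cover, so the same is true of $S_J$. By (F3), $y\triangle S_J\in X$.

We have obtained $2^s>\nu$ distinct solutions, so $y\triangle S_J\notin L$ for some $J$. Program (5) for $Q_1,\dots,Q_s$ has the feasible point $w$, and its solution satisfies $w'(S_J)=0$. This is situation (B). □

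Together with Lemma 1(a), the theorem gives the following.

**Corollary 1** *For assignments, Boolean flows and common bases of two matroids, the radius $\rho^m(\infty,q)$ can be computed exactly in time $(n\nu)^{O(\log2\nu)}I^{O(1)}$, where $\nu=|E^m(C)|$. If each criterion has a unique minimizer, the time is $(nm)^{O(\log 2m)}I^{O(1)}$.*

One can also start from a single solution and extend the list until it is complete.

**Corollary 2** *For the same problems and any rational box $B$, the set $P(B)$ can be listed in time $(n\nu)^{O(\log2\nu)}I^{O(1)}$, where $\nu=|P(B)|$.*

In a box, one coordinate can be lowered without restricting the others, and Case 1 relies on this. For other Hölder's norms we use their symmetry instead.

**Theorem 2** *Fix $\nu\in\mathbf N$, and let $p\ge1$ be a fixed rational number or $p=\infty$. For the common bases of two matroids and matrices with $|E^m(C)|\le\nu$, the radius $\rho^m(p,q)$ can be computed to $d$ binary digits in time polynomial in $I$ and $d$. For $p\in\{1,\infty\}$ the radius, and for $p=2$ its square, can be computed exactly in polynomial time.*

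**Proof** Fix $i\in N_m$ and $y\in E$, and let $w$ be the weights of $C_i$ in $G_y$. Perturbations are also written as weights, which preserves their norms. Put two vertices in the same class if they belong to the same sets $y'\triangle y$, $y'\in E$. There are at most $2^{\nu-1}$ classes.

The *type* of a closed walk records its number of visits $t_A$ to each class $A$. For each nonzero type with all $t_A\le|A|$, find a closed walk $W$ of this type with the least weight $w(W)$, if one exists. Dynamic programming over the first vertex, the current vertex and the partial type does this in polynomial time. Set

$$\psi(i,y,W)=\inf\{\|\xi\|_p:\ (w+\xi)(y'\triangle y)\ge0\ \ (y'\in E),\quad (w+\xi)(W)<0\}. \tag{7}$$

We show that the radius is the least of these numbers.

If $\xi$ is feasible in (7), then after the perturbation $y$ is best in $E$ but, by (F1), not optimal. Hence $\rho^m(p,q)\le\|\xi\|_p$.

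Conversely, let $\varepsilon>\rho^m(p,q)$. Take a minimizing perturbation in (1) and add a small positive multiple of $\sigma(x)$. We get $i$ and $\xi$, with $\|\xi\|_p<\varepsilon$, for which no member of $E$ is optimal. Let $y$ be best in $E$ after this perturbation. Then $G_y$ has a cycle $Z$ with $(w+\xi)(Z)<0$. Let $W$ be the chosen walk of the same type, so that $w(W)\le w(Z)$.

Consider a class $A$ with $t_A>0$, and let $\xi_{(1)}\le\xi_{(2)}\le\dots$ be the entries of $\xi$ on $A$. The walk $W$ visits some number $k\le t_A$ of distinct vertices of $A$. Permute the entries within $A$ so that these vertices receive the $k$ smallest. Their contribution to the weight of $W$ is then at most

$$\xi_{(1)}+\dots+\xi_{(k)}+(t_A-k)\xi_{(k)}\le\xi_{(1)}+\dots+\xi_{(t_A)}\le\xi(Z\cap A).$$

Doing this in all classes gives a vector $\xi'$ of the same norm with $(w+\xi')(W)<0$. Every set $y'\triangle y$ is a union of classes, so its weight is unchanged. Therefore $\psi(i,y,W)<\varepsilon$.

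Feasibility in (7) is checked by linear programming. If the system is feasible, making its last inequality non-strict does not change the infimum. What remains is a linear program for $p\in\{1,\infty\}$ and a convex quadratic program for $p=2$ (Kozlov, Tarasov and Khachiyan, 1980). In general, it is the minimization of a norm over a rational polyhedron, to which the ellipsoid method applies (Grötschel, Lovász and Schrijver, 1988). □

For two subclasses, the bound of Theorem 1 can be made polynomial. The case of paths extends an idea used by Zieliński (2005) for a single arc leaving the source.

**Theorem 3** *Let $X$ be the set of $s$–$t$ paths of an acyclic digraph, or the set of bases of a matroid. Then the list problem is solvable in polynomial time. Hence $\rho^m(\infty,q)$ is computable in time polynomial in $I$ and $|E^m(C)|$.*

**Proof** Let $Q$ be a path from $s$ to a vertex $z$. Let $d_Q(v)$ be the distance from $s$ to $v$ when the arcs of $Q$ have their lower costs and all other arcs their upper costs. We claim that $Q$ extends to a member of $P(B)$ if and only if there is a $z$–$t$ path $R$ with

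$$\underline b(Q)+\underline b(R[z,v])\le d_Q(v)\quad\text{for every vertex }v\text{ of }R. \tag{8}$$

If the concatenation $x=QR$ is possibly optimal, then by (3) all its initial parts are shortest paths for $b^x$. Distances for $b^x$ do not exceed $d_Q$, so (8) holds.

Conversely, assume (8), and put $x=QR$. Take a shortest $s$–$t$ path for $b^x$, and let $v$ be its first vertex on $R$. Its part up to $v$ uses no arc of $R$, and so costs at least $d_Q(v)$. By (8), we may replace this part by $x[s,v]$. The result is a shortest path beginning with $Q$.

Condition (8) is tested in one pass in topological order. Starting from the value $\underline b(Q)$ at $z$, compute the least arrival cost at each vertex $v$, and delete $v$ if this cost exceeds $d_Q(v)$. A depth-first search through the extendable paths $Q$ now lists $P(B)$ with polynomial delay. It suffices to stop after $|L|+1$ solutions.

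For a matroid, assume (4) and let $x\in P(B)\setminus L$. Let $y$ be best in $L$ for $b^x$. Lemma 2 gives a neighbour of $y$ in $P(B)$ that is better than $y$ for $b^x$, and hence lies outside $L$. Neighbouring bases differ by one exchange (Schrijver, 2003, Theorem 40.6). So it suffices to apply (3) to at most $n^2|L|$ bases. □

## 4. Limits of efficient computation

We first show that the exponent in Corollary 1 cannot be made constant unless FPT = W[1].

In the *coloured subgraph problem*, we are given a pattern graph $H$ on $N_k$ with $h$ edges and no isolated vertices, and a graph $\Gamma$ whose vertices are coloured by $N_k$. One must choose a vertex of each colour so that the vertices of colours $i$ and $j$ are adjacent whenever $ij$ is an edge of $H$. This problem is W[1]-hard with parameter $h$, already for complete patterns (Fellows et al., 2009).

**Theorem 4** *The coloured subgraph problem reduces, in time $9^{O(h)}I^{O(1)}$, to computing $\rho^m(\infty,q)$ for an assignment problem with polynomially many variables and $m=9^h$ criteria, each with a unique minimizer. Consequently, unless FPT = W[1], this radius cannot be computed in polynomial time, nor in time $f(m)I^{O(1)}$ for any computable $f$.*

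**Proof** We construct a digraph with interval costs. Its feasible solutions are *packings*, i.e. families of vertex-disjoint directed cycles. After a loop of cost zero is added at every vertex, packings correspond to the perfect matchings between two copies of the vertex set.

*Construction.* Number the edges of $\Gamma$ by $1,\dots,T$. For each ordered pair $\alpha=(i,j)$ such that $ij$ is an edge of $H$, put $\bar\alpha=(j,i)$ and create two directed paths

$$A^\alpha=(a^\alpha_0,\dots,a^\alpha_T),\qquad Z^\alpha=(z^\alpha_0,\dots,z^\alpha_T).$$

Each arc of these paths has the cost interval $[0,4]$. All other costs are fixed. Add the following arcs:

| Arc | $a^\alpha_T\to z^\alpha_0$ | $z^\alpha_T\to a^\alpha_0$ | $a^\alpha_T\to z^{\bar\alpha}_0$ | $z^\alpha_T\to a^{\bar\alpha}_0$ |
|---|---|---|---|---|
| Cost | $0$ | $-4T$ | $1$ | $1-4T$ |

The four paths of $\alpha$ and $\bar\alpha$, with these arcs, form a *block*.

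Order the pairs lexicographically, with the first following the last. Let $\beta=(i',j')$ follow $\alpha=(i,j)$. Add a *link* $z^\alpha_e\to a^\beta_f$ of cost $2f-2e$ whenever:

- the edge $e$ of $\Gamma$ joins colours $i,j$, and the edge $f$ joins colours $i',j'$;
- if $i=i'$, these two edges have the same end of colour $i$.

Let $B$ be the resulting box, and let $L$ be the set of packings without links. Within one block, such a packing is empty, uses one $A$-path and one $Z$-path (four ways), or uses all four paths (four ways). Hence $|L|=9^h$. We claim that

$$P(B)\not\subseteq L\iff\text{the coloured subgraph exists}. \tag{9}$$

*The subgraph exists.* Let $e_\alpha=e_{\bar\alpha}$ be its edge for the pair $\alpha$. Let $x$ be the cycle that, for each $\alpha$ in turn, enters $A^\alpha$ at position $e_\alpha$, passes to $Z^\alpha$, and leaves it by a link at position $e_\alpha$. Its cost under $b^x$ is zero. Under the same costs, the whole path $A^\alpha$ costs $4e_\alpha$ and the whole path $Z^\alpha$ costs $4(T-e_\alpha)$. Since $e_\alpha=e_{\bar\alpha}$, every cycle without links has nonnegative cost. Thus $x$ is at least as good as every member of $L$, and some packing outside $L$ is optimal.

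*Some $x\in P(B)\setminus L$ exists.* We use the costs $b^x$, for which $x$ is optimal. Deleting the links breaks the cycles of $x$ that contain them into paths, which we call *passages*. A passage lies in one block. It starts at some position $e$ of an $A$-path and ends at some position $f$ of a $Z$-path. Put $\Delta=e-f$ and charge the passage an extra $2\Delta$. These charges add up to the cost of the links.

Every visit to an $A$-path includes its last vertex, and every visit to a $Z$-path includes its first vertex. So $x$ visits each of these paths at most once. A passage starting in $A^\alpha$ therefore has one of four routes. The table gives its cost, and the costs of two link-free packings on the same paths. Parentheses denote cycles.

| Route | Cost | First replacement | Second replacement |
|---|---|---|---|
| $A^\alpha Z^\alpha$ | $2\Delta$ | empty: $0$ | $(A^\alpha Z^\alpha)$: $4\Delta$ |
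| $A^\alpha Z^{\bar\alpha}$ | $2\Delta+1$ | empty: $0$ | $(A^\alpha Z^{\bar\alpha})$: $4\Delta+2$ |
| $A^\alpha Z^\alpha A^{\bar\alpha}Z^{\bar\alpha}$ | $2\Delta+1-4T$ | $(A^{\bar\alpha}Z^\alpha)$: $2-4T$ | $(A^\alpha Z^\alpha)(A^{\bar\alpha}Z^{\bar\alpha})$: $4\Delta-4T$ |
| $A^\alpha Z^{\bar\alpha}A^{\bar\alpha}Z^\alpha$ | $2\Delta+2-4T$ | $(A^{\bar\alpha}Z^{\bar\alpha})$: $-4T$ | $(A^\alpha Z^\alpha)(A^{\bar\alpha}Z^{\bar\alpha})$: $4\Delta-4T$ |

In every row, the passage costs at least the average of its two replacements. As $\Delta$ is an integer, one replacement is strictly cheaper, except in the first row with $\Delta=0$. Deleting the links and replacing all passages simultaneously gives a packing. Since $x$ is optimal, all its passages must be of the first kind with $\Delta=0$.

The links then lead through all the pairs $\alpha$. So each pair has one passage, which enters and leaves at the same position $e_\alpha$. Suppose that $e_\alpha<e_{\bar\alpha}$ for some $\alpha$. Then the cycle $(A^\alpha Z^{\bar\alpha})$ costs $4(e_\alpha-e_{\bar\alpha})+2<0$. Removing all passages and links, whose total cost is zero, and inserting this cycle would improve $x$. Hence $e_\alpha=e_{\bar\alpha}$ for all $\alpha$.

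By the definition of the links, all edges $e_{(i,j)}$ with the same $i$ have the same end of colour $i$. These ends form the required subgraph, and (9) is proved.

*Equal interval widths.* Let the bipartite graph of the assignment problem have $n_0$ edges, and put $\delta=1/(4n_0)$. Replace each edge having the interval $[0,4]$ by a path of $8n_0+1$ edges. Give its first edge cost $2$ and the others cost $0$. Keep the fixed costs, and call the resulting integer row $c$.

A perfect matching uses either all odd or all even edges of such a path, so the matchings of the two graphs correspond bijectively. Up to an additive constant, the path acts as one edge whose cost is the alternating sum of its costs. If every entry of $c$ varies by at most $\delta$, this sum ranges over $[-\delta,4+\delta]$. Thus the box of radius $\delta$ around $c$ acts as $B$ widened by $\delta$, which has the same possibly optimal solutions as $B$.

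By (9), the subgraph exists if and only if $r(c,L)\le\delta$. Compute a solution optimal for $c$. If it is outside $L$, the subgraph exists. Otherwise, apply Lemma 1(b). □

The parameter in this reduction has the same scale as in Corollary 1. An algorithm with running time $f(m)I^{o(\log m)}$ would solve the coloured subgraph problem for all patterns in time $g(h)I^{o(h)}$. In the other direction, Corollary 1 shows that the problem of Theorem 4 is not NP-hard unless every problem in NP is solvable in quasi-polynomial time.

**Corollary 3** *Unless FPT = W[1], the possibly optimal solutions of an assignment problem with interval costs cannot be listed in time polynomial in the lengths of the input and the output.*

**Proof** Run such an algorithm on the box in (9) for the time allowed for $9^h$ solutions. The subgraph exists exactly when the algorithm fails to stop or lists a solution outside $L$. □

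Finally, Corollary 1 is unlikely to extend to all totally unimodular problems, or to unrestricted ties with a bound in terms of $m$. The second construction below is in the spirit of Chanas and Zieliński (2002).

**Theorem 5** *Computing $\rho^m(\infty,q)$ is NP-hard in each of the following cases:*

*(a) $m=2$, both criteria have unique minimizers, and $X$ is the feasible set of the minimum cut formulation on a graph: all Boolean vectors $(x,z)$ with $x_u-x_v\le z_{uv}$ for both orientations $(u,v)$ of each edge;*

*(b) $m=1$, ties are allowed, and $X$ is the set of $s$–$t$ paths of an acyclic digraph.*

**Proof** (a) Take a connected graph on a vertex set $V$, with multiple edges allowed. Its isoperimetric number

$$\iota=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{\min\{|S|,|V\setminus S|\}}$$

is NP-hard to compute (Mohar, 1989). Let $c$ be zero on the variables $x$ and one on the variables $z$, and let $L=\{(\mathbf 0,\mathbf 0),(\mathbf 1,\mathbf 0)\}$. If $x$ is the indicator of $S$, the inner maximum in (2) equals

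$$\frac{\|z\|_1}{\|z\|_1+\min\{|S|,|V\setminus S|\}}.$$

For $S\in\{\emptyset,V\}$ this is $1$. For other sets $S$, it increases with $\|z\|_1$, whose least feasible value is $|\partial S|$. Hence $r(c,L)=\iota/(1+\iota)$, and Lemma 1(b) applies.

(b) Given a formula in conjunctive normal form, join $k$ stages in series: first one for each variable, then one for each clause. A stage consists of parallel paths of two arcs. Their middle vertices represent the values of the variable or the literals of the clause. Between the variable stages and the clause stages, insert one arc $e$ of cost $1$. All other arcs cost $0$.

Whenever a value in stage $i$ falsifies a literal in stage $j$, join their vertices by a new path with $2k-2(j-i)-1$ arcs, called a bypass. The set $E$ consists of the paths that use a bypass instead of $e$.

Let $x$ use $e$, and let $y\in E$ use a bypass from stage $i$ to stage $j$. Then $x\triangle y$ contains the bypass and the $2(j-i)+1$ arcs of $x$ between its middle vertices in these stages. So $\|x-y\|_1\ge2k$. Equality holds for some $y\in E$ exactly when $x$ contains both ends of a bypass. A path through $e$ containing no such pair exists exactly when the formula is satisfiable. By (2), this is equivalent to $\rho^1(\infty,q)<1/(2k)$. □

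## 5. Conclusion

Polynomial solvability of a scalar Boolean problem does not determine the complexity of the stability radius of its extreme solutions. For the Chebyshev norm and unique individual minimizers, three different situations occur. The radius is polynomially computable for acyclic paths and matroid bases. It is NP-hard to compute for the cut formulation with two criteria. For assignments and matroid intersection, it is computable in quasi-polynomial time but, unless FPT = W[1], not in polynomial time.

Two questions remain open. For $p<\infty$, the exponent in Theorem 2 grows exponentially with the number of extreme solutions, and we do not know whether a logarithmic exponent is possible. For perfect matchings in non-bipartite graphs, closed alternating walks need not split into alternating cycles, so the proofs of Theorems 1 and 2 do not apply.
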